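# Tight Bounds for Marginal Inference in Mixtures of All Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of all trees (MoAT) averages every tree-shaped graphical model on $n$ variables and still has a tractable likelihood. Selvam, Zhang and Van den Broeck (2023) proved that summing out variables is NP-hard when the parameters may be negative, and left the case of actual probabilities open. We prove that exact marginals are #P-hard, already for two variables and strictly positive tables. We then determine how well marginals can be approximated. With $k$ observed variables and pairwise dependence at most $\rho<1$, the best polynomial-time approximation factor is $(1-\rho^2)^{-\Theta(k)}$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$, and importance sampling attains it. We also locate the onset of hardness up to a constant factor. If $D$ is the largest expected degree of an unobserved variable in the random tree, then Gibbs sampling gives an approximation scheme when $\rho^2D\le 1/400$, while approximation is NP-hard once $\rho^2D$ may exceed an absolute constant.

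## 1 INTRODUCTION

Marginals of a tree-shaped graphical model (Chow and Liu, 1968) can be computed in linear time, so they remain easy for a mixture of a few trees (Meilă and Jordan, 2000). The matrix tree theorem makes it possible to mix all spanning trees and still evaluate the probability of a complete assignment (Meilă and Jaakkola, 2006; Kirshner, 2007). Selvam et al. (2023) developed this idea into the MoAT density estimator and asked what happens when some variables are unobserved.

Their main hardness theorem says that *semiring queries* on MoAT are NP-hard. The reduction assigns the "probability" $-1$ to a value of each variable. It therefore excludes algorithms that ignore the range of the parameters, but it does not apply to algorithms that use positivity or consistency, such as samplers. They also prove that exact MAP inference is NP-hard for ternary variables, and they compare importance sampling with Gibbs sampling in experiments. We know of no later result on the complexity of MoAT marginals. Hardness is known for general Bayesian networks (Dagum and Luby, 1993) and for sums of products of determinants (Ohsaka and Matsuoka, 2021), but those models are not restricted to mixtures of trees with shared marginals.

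We prove hardness for valid MoAT distributions and give matching algorithms. Let $k$ be the number of observed variables, $\rho$ the strength of pairwise dependence, and $D$ the largest expected tree degree of an unobserved variable.

1. **Exact marginals are #P-hard for $k=2$** (Theorem 1). This holds for every fixed positive symmetric pairwise table other than a product table. The case $k=1$ is trivial.
2. **The optimal approximation factor is $(1-\rho^2)^{-\Theta(k)}$** (Theorems 2 and 4). The implied constants are absolute for all $0<\rho<1$, and the hardness holds with $k\ge n/2$.
3. **Approximation becomes hard at $D=\Theta(\rho^{-2})$** (Theorems 2 and 5). Below this scale, Gibbs sampling mixes in polynomial time for any amount of evidence.

We also show that the optimal approximation factor for MAP inference is $\exp(\Theta(\rho n))$ for $\rho\le 1/2$, already for binary variables (Theorem 3).

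Section 2 fixes notation. Section 3 contains the reductions, and Section 4 analyzes the two samplers. The lemmas are proved in Appendix A.

## 2 THE MODEL AND ITS PARAMETERS

### 2.1 Marginals in MoAT

Let $V$ index $n\ge3$ variables with finite domains. A MoAT model consists of positive distributions $P_v$, pairwise distributions $P_{uv}$ with marginals $P_u$ and $P_v$, and weights $w_e\ge0$ on the edges of $K_n$ whose support is connected. All inputs are rational. Put

$$\kappa_{uv}(a,b)=\frac{P_{uv}(a,b)}{P_u(a)P_v(b)},\qquad \tau(z)=\sum_T\prod_{e\in T}z_e,\qquad \pi(T)=\frac{\prod_{e\in T}w_e}{\tau(w)},$$

where $T$ ranges over the spanning trees of $K_n$. Every forest $F$ on $V$ defines a distribution $\Pr_F(x)=\prod_vP_v(x_v)\prod_{uv\in F}\kappa_{uv}(x_u,x_v)$. The MoAT distribution is

$$\Pr(x)=\mathbb E_{T\sim\pi}{\Pr}_T(x)=\frac{\tau(w\kappa(x))}{\tau(w)}\prod_vP_v(x_v),\tag{1}$$

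where vectors indexed by edges are multiplied entrywise. *Evidence* $\mathbf e$ is an assignment to a set $K$ of $k$ variables, and $\Pr(\mathbf e)$ is its marginal probability. Write $U=V\setminus K$ and $p_e=\pi(e\in T)$.

**Definition 1.** A model is *$\rho$-bounded* if $|\kappa_{uv}(a,b)-1|\le\rho$ for all $u,v,a,b$. The *expected degree* of a query with $U\neq\emptyset$ is $D=\max_{u\in U}\sum_{v\ne u}p_{uv}$.

We always have $D\ge1$, and $D$ is at most the maximum degree of the support of $w$. It can be much smaller: equal weights on $K_n$ give $D<2$.

**Definition 2.** For a connected graph $G$ and $-1<\theta<1$, the model $\mathsf M(G,\theta)$ has values $\pm1$, weight $1$ on the edges of $G$ and $0$ elsewhere, and $P_{uv}(a,b)=(1+\theta ab)/4$ for all pairs. We call $\theta$ the *correlation* of this table.

The model $\mathsf M(G,\theta)$ is $|\theta|$-bounded. To approximate $p$ *within a factor $R$* is to output a number in $[p/R,Rp]$. An *FPRAS* achieves relative error $\varepsilon$ with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$. Hardness refers to polynomial-time Turing reductions. Logarithms are natural.

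### 2.2 Spanning Tree Identities

Let $\chi_e$ be the signed incidence vector of $e$ with one fixed vertex coordinate deleted, and put $L(z)=\sum_ez_e\chi_e\chi_e^\top$. The matrix tree theorem states that $\tau(z)=\det L(z)$. For $z\ge0$ with connected support, the matrix

$$Y(z)_{ee'}=\sqrt{z_ez_{e'}}\;\chi_e^\top L(z)^{-1}\chi_{e'}$$

is an orthogonal projection. Sylvester's determinant identity gives

$$\frac{\tau(z(1+\delta))}{\tau(z)}=\det\bigl(I+\operatorname{diag}(\delta)Y(z)\bigr).\tag{2}$$

In particular, $p_e=Y(w)_{ee}$.

## 3 ON THE HARDNESS OF EXACT AND APPROXIMATE INFERENCE

Every model in this section is a valid MoAT distribution. Marginals are a special case of semiring queries, so Theorem 1 and Theorem 2 each imply the hardness theorem of Selvam et al. (2023).

### 3.1 On the Hardness of Exact Marginals

A one-variable marginal equals $P_v$. A two-variable marginal need not equal $P_{uv}$, because it depends on the random path between $u$ and $v$. We recover the length distribution of this path by stretching edges and interpolating, a technique familiar from the Tutte polynomial (Jaeger et al., 1990).

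**Theorem 1.** *Computing two-variable marginals is #P-hard in each of the following settings.*

*(a) All pairs use the same table $Q$, which is any fixed, rational, symmetric, strictly positive distribution that is not a product. The weights are the edge indicators of a planar graph of maximum degree three.*

*(b) All $n^{n-2}$ trees have equal weight. The variables are uniform on $\pm1$, and each table has correlation $0$ or $\rho$, for any fixed rational $\rho\in(0,1)$.*

*Proof.* Counting Hamiltonian paths in planar graphs of maximum degree three is #P-hard (Liśkiewicz et al., 2003). Let $H$ be such a graph, connected, with $N$ vertices and $m$ edges. It suffices to count the Hamiltonian paths between two given vertices $s$ and $t$.

(a) Let $q$ be the alphabet size, $P$ the marginal of $Q$, and $M(a,b)=Q(a,b)/P(a)$. This stochastic matrix is positive and reversible. It is therefore diagonalizable, with eigenvalues $1$ and $\lambda_2,\dots,\lambda_q\in(-1,1)$. Since $Q$ is not a product, $\lambda_*=\max_{i\ge2}|\lambda_i|$ is positive.

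Replace each edge of $H$ by a path of length $2\ell$. A spanning tree of the new graph omits at most one edge from each path, and the intact paths form a spanning tree of $H$. Every spanning tree of $H$ arises in exactly $(2\ell)^{m-N+1}$ ways. Let $\alpha_j$ be the fraction of spanning trees of $H$ in which $s$ and $t$ are at distance $j$. In the model on the new graph,

$$\sum_a\frac{\Pr(X_s=a,X_t=a)}{P(a)}-1=\sum_{j=1}^{N-1}\alpha_jh_j(\ell),\qquad h_j(\ell)=\operatorname{tr}M^{2\ell j}-1=\sum_{i\ge2}(\lambda_i^{2j})^\ell .$$

Querying $\ell=1,\dots,qN$ gives a rational linear system of polynomial size for the $\alpha_j$.

This system has full column rank. Indeed, $\sum_jc_jh_j(\ell)$ is a sum of exponentials in $\ell$ with at most $qN$ distinct positive bases. If it vanishes at $\ell=1,\dots,qN$, the Vandermonde determinant forces the total coefficient of every base to vanish. But if $j$ is the least index with $c_j\ne0$, the base $\lambda_*^{2j}$ occurs in $h_j$ and in no later $h_{j'}$, a contradiction.

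We can thus compute $\alpha_{N-1}$. Multiplying it by the number of spanning trees of $H$ gives the number of Hamiltonian $s$–$t$ paths.

(b) Pad $H$ with isolated vertices until it has $n$ vertices. Use correlation $\rho$ on the edges of $H$ and $0$ on all other pairs. Given $T$, the mean of $X_sX_t$ is the product of the correlations along the $s$–$t$ path in $T$. By the forest form of Cayley's formula (Moon, 1970), a fixed path with $j$ edges lies in $(j+1)n^{n-j-2}$ spanning trees of $K_n$. If $H$ has $a_j$ simple $s$–$t$ paths of length $j$, then

$$4\Pr(X_s=1,X_t=1)-1=\sum_{j=1}^{N-1}(j+1)a_j(\rho/n)^j.$$

Interpolation at $n=N,\dots,2N-1$ recovers $a_{N-1}$. ∎

A product table makes all variables independent. Part (a) therefore classifies all positive symmetric tables.

### 3.2 On the Hardness of Approximate Marginals

For a graph $H$ and a labelling $y$ of its vertices by $\pm1$, let $\operatorname{mono}(y)$ be the number of edges whose endpoints agree. Put $\operatorname{opt}(H)=\min_y\operatorname{mono}(y)$. We use the following form of the hardness of Max-Cut (Papadimitriou and Yannakakis, 1991; Arora et al., 1998; Alimonti and Kann, 2000).

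> **Gap Max-Cut.** There are constants $\gamma\in(0,1)$ and $\Delta$ for which the following is NP-hard. Given an integer $t$ and a connected graph $H$ with $m$ edges and maximum degree at most $\Delta$, distinguish $\operatorname{opt}(H)\le t$ (yes) from $\operatorname{opt}(H)\ge t+\gamma m$ (no).

Connectivity may be assumed: deleting isolated vertices and chaining the components by bridges preserves $\operatorname{opt}$ and at most doubles $m$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for every fixed rational $\rho\in(0,1)$, the following tasks are NP-hard on the models $\mathsf M(G,\rho)$.*

*(a) Approximating $\Pr(\mathbf e)$ within a factor $(1-\rho^2)^{-ck}$, even if $k\ge n/2$ and $G$ has maximum degree at most $C/\rho^2$.*

*(b) Approximating $\Pr(X_v=1\mid\mathbf e)$ within additive error $1/2-\delta$, for any fixed $\delta\in(0,1/2)$, even if $G$ has maximum degree at most $C\log(1/\delta)/\rho^2$.*

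*Proof.* Although all correlations are positive, two conflicting observations push their common neighbours to disagree. We amplify this effect as in the hardness proof for the antiferromagnetic Ising model (Jerrum and Sinclair, 1993).

Let $(H,t)$ be a Gap Max-Cut instance with $N\le m+1$ vertices, let $r\ge1$ be an integer, and put $\beta=1-\rho^2$. Construct $G$ and $\mathbf e$ as follows.

- Keep the vertices of $H$ and leave them unobserved.
- Replace each edge $ij$ by $2r$ new vertices, each adjacent to $i$ and $j$.
- Observe $r$ of these new vertices to be $+1$ and the other $r$ to be $-1$.

Then $k=2rm\ge n/2$, and $G$ has maximum degree at most $2r\Delta$.

**Lemma 1.** *For every assignment $y$ to the vertices of $H$,*
$$\beta^{\,r\operatorname{mono}(y)+m}\le2^n\Pr(y,\mathbf e)\le\beta^{\,r\operatorname{mono}(y)}.$$

(a) Take $r=\lceil6/(\gamma\rho^2)\rceil$. By Lemma 1, $2^n\Pr(\mathbf e)$ is at least $\beta^{rt+m}$ on a yes-instance and at most $2^N\beta^{rt+r\gamma m}$ on a no-instance. Since $\log(1/\beta)\ge\rho^2$, we have $2^N\le4^m\le\beta^{-2m/\rho^2}$. The ratio of the two bounds is therefore at least

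$$\beta^{-(r\gamma-1-2/\rho^2)m}\ge\beta^{-r\gamma m/2}=\beta^{-\gamma k/4}.\tag{3}$$

An approximation within a factor $\beta^{-\gamma k/9}$ distinguishes the two cases.

(b) Take an integer $r>(1+2\log(1/\delta))/(\gamma\rho^2)$ of that order of magnitude. Following Dagum and Luby (1993), process the unobserved vertices in turn. For each one, choose a value whose estimated conditional probability is at least $1/2$ and add it to the evidence. Each chosen value has true conditional probability at least $\delta$, so the resulting $y$ satisfies $\Pr(y,\mathbf e)\ge\delta^{2m}\Pr(\mathbf e)$.

On a yes-instance, Lemma 1 now gives $\beta^{r\operatorname{mono}(y)}\ge\delta^{2m}\beta^{rt+m}$. Hence

$$\operatorname{mono}(y)\le t+\frac mr\Bigl(1+\frac{2\log(1/\delta)}{\rho^2}\Bigr)<t+\gamma m.$$

On a no-instance there is no such $y$. ∎

The same reduction limits the running time of accurate algorithms.

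**Corollary 1.** *Fix $\varepsilon\in(0,1)$. Suppose a randomized algorithm approximates $\Pr(\mathbf e)$ within a factor $2$ on all models $\mathsf M(G,\rho)$, where $0<\rho\le1/2$ is part of the input.*

*(a) If it takes time $\exp(O(\rho^{2+\varepsilon}k))$ times a polynomial, then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*(b) If it takes time $\exp(O((\rho^2k)^{1-\varepsilon}))$ times a polynomial, then 3SAT instances of size $s$ can be solved in randomized time $\exp(O(s^{1-\varepsilon/2}))$.*

*Proof.* The instances in Theorem 2(a) satisfy $12m/\gamma\le\rho^2k\le14m/\gamma$, so the gap (3) is at least $\exp(3m)>4$. For (a), choose $\rho=(2m)^{-\lceil1/\varepsilon\rceil}$. The instance then has polynomial size and $\rho^{2+\varepsilon}k=O(1)$. For (b), choose $\rho=1/2$. The quasilinear PCP of Dinur (2007), followed by the linear-size reductions of Papadimitriou and Yannakakis (1991), maps 3SAT to Gap Max-Cut with $m=s\operatorname{polylog}s$. ∎

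**Positive weights.** Theorem 2(a) does not depend on zero weights. Replacing them by $n^{-n}((1-\rho)/4)^n$ moves $\pi$ by at most $((1-\rho)/4)^n$ in total variation. Every marginal is at least $((1-\rho)/2)^n$, so its relative change is at most $2^{-n}$. Also, $D$ increases by less than one.

**The case $\rho=1$.** Here it is NP-hard even to decide whether $\Pr(\mathbf e)>0$. Given a CNF formula in which no clause repeats a variable, join its variables in a path of correlation $0$. For each clause add a vertex observed to be $+1$, joined to each of its variables with correlation $\pm1$ according to the sign of the literal. Give these edges weight $1$ and all others weight $0$. By (1), $\Pr(y,\mathbf e)>0$ exactly when the weight-one edges with $\kappa_e>0$ form a connected graph, that is, when $y$ satisfies the formula.

### 3.3 On the Hardness of Approximate MAP Inference

Consider a $\rho$-bounded model with $\rho\le1/2$. By (1), maximizing each $P_v$ separately gives an assignment within a factor $((1+\rho)/(1-\rho))^{n-1}=\exp(O(\rho n))$ of the most likely one. This is optimal up to the constant in the exponent.

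**Theorem 3.** *There is an absolute constant $c'>0$ such that, for every fixed rational $\rho\in(0,1/2]$, it is NP-hard to approximate $\max_x\Pr(x)$ within a factor $\exp(c'\rho n)$ on the models $\mathsf M(G,-\rho)$.*

*Proof.* Fix an odd integer $\ell\ge4/\gamma$. Obtain $G$ from a Gap Max-Cut instance $(H,t)$ by replacing each edge with a path of length $\ell$. An odd path needs one monochromatic edge if its ends agree and none otherwise, so $\operatorname{opt}(G)=\operatorname{opt}(H)\le m$. A spanning tree omits at most one edge of each path, and the edges of a path are equally likely to be omitted. Thus $p_e\ge1-1/\ell$ for every edge of $G$.

Put $b=(1-\rho)/(1+\rho)\in[1/3,1)$, and let $S$ be the set of edges of $G$ that are monochromatic under $x$. Then $\Pr(x)=2^{-n}(1+\rho)^{n-1}\mathbb E\,b^{|T\cap S|}$. By (2) and Hadamard's inequality,

$$b^{|S|}\le\mathbb E\,b^{|T\cap S|}=\det\bigl(I-(1-b)Y(w)_{SS}\bigr)\le\Bigl(b+\frac{1-b}\ell\Bigr)^{|S|}\le b^{(1-2/\ell)|S|}.$$

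The last step uses $1/b-1\le2\log(1/b)$. So the maximum of $\mathbb E\,b^{|T\cap S|}$ over $x$ is at least $b^t$ on a yes-instance and at most $b^{t+\gamma m/2}$ on a no-instance. The ratio is at least $\exp(\gamma\rho m)$, and $n\le(\ell+1)m$. Take $c'=\gamma/(3\ell+3)$. ∎

## 4 OPTIMAL APPROXIMATE INFERENCE

We now show that importance sampling matches the approximation factor in Theorem 2(a), and that Gibbs sampling matches its degree bound. Both results allow arbitrary finite domains, univariate marginals and edge weights.

### 4.1 Importance Sampling Attains the Optimal Factor

The importance sampler of Selvam et al. (2023) draws $T\sim\pi$ and gives it the weight $W(T)=\Pr_T(\mathbf e)$, whose mean is $\Pr(\mathbf e)$. Both steps take polynomial time.

Lipschitz concentration for random spanning trees (Pemantle and Peres, 2014) would bound the relative second moment of $W$ by $\exp(O(\rho^2n))$ for small $\rho$. We replace $n$ by $k$ by showing that the total squared influence of the edges of any tree is $O(\rho^2k)$.

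**Theorem 4.** *Consider a $\rho$-bounded model with $\rho<1$. Put $p=\Pr(\mathbf e)$ and $B=(1-\rho^2)^{-8k}$. Then*
$$\mathbb E_\pi\bigl[(W/p)^2\bigr]\le B\qquad\text{and}\qquad\mathbb E_\pi[p/W]\le B.$$
*Consequently, the weight of one sampled tree approximates $p$ within a factor $8B$, and the mean of $\lceil4B/\varepsilon^2\rceil$ independent weights has relative error at most $\varepsilon$. Each guarantee holds with probability at least $3/4$.*

*Proof.* The consequences follow from the inequalities of Markov and Chebyshev. For $k\le1$ the weight is constant, so let $k\ge2$. Extend $W$ to forests by $W(F)=\Pr_F(\mathbf e)$, and for $e\in T$ put $\delta_e(T)=\log\bigl(W(T)/W(T-e)\bigr)$.

**Lemma 2.** *Every spanning tree $T$ satisfies*
$$(1-\rho)^{2k}\le\frac{W(T)}{\prod_{v\in K}P_v(\mathbf e_v)}\le(1+\rho)^{2k}.$$
*If $\rho\le1/2$, then also $|\delta_e(T)|\le\log2$ for all $e\in T$, and $\sum_{e\in T}\delta_e(T)^2\le4\rho^2k$.*

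Write $\operatorname{Ent}(g)=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$ and $\phi(u)=\exp(u)-u-1$. The next lemma follows from the entropy contraction theorem of Cryan et al. (2021).

**Lemma 3.** *For every real $\lambda$,*
$$\operatorname{Ent}_\pi(W^\lambda)\le\mathbb E_\pi\Bigl[W^\lambda\sum_{e\in T}\phi(-\lambda\delta_e(T))\Bigr].$$

Suppose first that $\rho\le1/2$. We apply Herbst's argument (see Boucheron et al., 2013). Since $\phi(u)\le u^2$ for $u\le2\log2$, the two lemmas give

$$\operatorname{Ent}_\pi(W^\lambda)\le4\rho^2k\lambda^2\,\mathbb EW^\lambda\qquad(|\lambda|\le2).$$

The function $\psi(\lambda)=\lambda^{-1}\log\mathbb EW^\lambda$ extends smoothly through $0$, and $\psi'(\lambda)=\operatorname{Ent}_\pi(W^\lambda)/(\lambda^2\mathbb EW^\lambda)$. Thus $\psi'\le4\rho^2k$ on $[-2,2]$. Now

$$\log\mathbb E[(W/p)^2]=2\bigl(\psi(2)-\psi(1)\bigr),\qquad\log\mathbb E[p/W]=\psi(1)-\psi(-1).$$

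Both quantities are at most $8\rho^2k\le\log B$.

If $\rho>1/2$, Lemma 2 bounds both $W/p$ and $p/W$ by $((1+\rho)/(1-\rho))^{2k}$. This is at most $B$, because $(1+\rho)^5(1-\rho)^3$ decreases on $[1/2,1]$ from the value $243/256$. Since $\mathbb E[W/p]=1$, both claims follow. ∎

If $B\ge2$ then $8B\le B^4$, and if $B<2$ then averaging is an FPRAS. Together with Theorem 2(a), this shows that **the optimal polynomial-time factor is $(1-\rho^2)^{-\Theta(k)}$** unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

For $\rho\le1/2$, the sampler needs $\exp(O(\rho^2k))\cdot O(\varepsilon^{-2})$ trees, whatever the value of $n$. It is therefore an FPRAS when $\rho^2k=O(\log n)$. Corollary 1 shows what a polynomial improvement of the exponent $\rho^2k$ would imply.

### 4.2 Gibbs Sampling Reaches the Hardness Threshold

The Gibbs sampler picks a uniformly random $u\in U$ and resamples $X_u$ given all other variables. By (1), a step takes polynomial time.

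**Theorem 5.** *If a model is $\rho$-bounded and $\rho^2D\le1/400$, then the Gibbs sampler for $\Pr(\cdot\mid\mathbf e)$ has spectral gap at least $1/(2|U|)$. On this class of instances, $\Pr(\mathbf e)$ has an FPRAS.*

*Proof.* Let $\mu=\Pr(\cdot\mid\mathbf e)$. For distinct $u,v\in U$, write $x^{ab}$ for $x$ with $(x_u,x_v)$ replaced by $(a,b)$. Define

$$A_{uv}(x)=\max_{a,a',b,b'}\log\frac{\mu(x^{ab})\,\mu(x^{a'b'})}{\mu(x^{ab'})\,\mu(x^{a'b})},\qquad A_{uu}(x)=0.$$

This matrix is symmetric and nonnegative, and $A_{uv}(x)$ does not depend on $x_u$ or $x_v$. For matrices, $\|\cdot\|$ denotes the operator norm.

**Lemma 4.** *Let $\mu$ be any positive distribution on a finite product space indexed by $U$. If $\|A(x)\|\le2/3$ for every $x$, then its Gibbs sampler has spectral gap at least $1/(2|U|)$.*

Lemma 4 is a variant, for general domains and with explicit constants, of the Hessian criterion of Anari et al. (2024) for binary variables. We prove it by the integrated Bakry–Émery method (Boudou et al., 2006), reducing to two sites as Wang (2026) does for Ising models. The estimate specific to MoAT is the following.

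**Lemma 5.** *In a $\rho$-bounded model with $\eta=2\rho/(1-\rho)\in[0,1/2)$, every $x$ satisfies*
$$\|A(x)\|\le4\eta\sqrt D+\frac{8(1+\eta)}{1-2\eta}\,\eta^2D.$$

Our hypothesis gives $\eta\le\eta\sqrt D\le2/19$. Hence

$$\|A(x)\|\le\frac8{19}+\frac{56}5\cdot\frac4{361}<\frac23,$$

and Lemma 4 gives the spectral gap.

The Gibbs kernel is positive semidefinite, and $\log(1/\min_x\mu(x))$ is polynomial in the input size. The chain therefore mixes in polynomial time. Adding evidence cannot increase $D$, so the same is true after any further conditioning.

The usual reduction from counting to sampling (Jerrum et al., 1986) now applies. Let $q$ be the largest domain size. For each unobserved variable in turn, use samples to choose a value of conditional probability at least $1/(2q)$, estimate that probability to relative error $O(\varepsilon/n)$, and add the value to the evidence. This produces a complete assignment $x$, whose probability is given exactly by (1). Dividing $\Pr(x)$ by the product of the estimates approximates $\Pr(\mathbf e)$ to relative error $\varepsilon$. ∎

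For example, the equally weighted mixture has $D<2$. For any fixed rational $0<\rho\le1/29$, all its marginals have an FPRAS, although by Theorem 1(b) even its two-variable marginals are #P-hard to compute exactly.

## 5 CONCLUSION

Exact marginal inference in MoAT is #P-hard for valid parameters, starting at two variables. The difficulty of approximate inference is governed by two quantities. The first, $k\log\frac1{1-\rho^2}$, is the order of the logarithm of the best approximation factor. The second, $\rho^2D$, determines when an approximation scheme exists for arbitrary evidence. Both statements are tight up to absolute constants, which we have not optimized. It remains open whether the transition has a sharp limiting value of $\rho^2D$ as $\rho\to0$.

## References

- P. Alimonti and V. Kann (2000). Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237.
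- N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong (2024). Universality of spectral independence with applications to fast mixing in spin glasses. *SODA*. arXiv:2307.10466.
- S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM* 45.
- J. Borcea, P. Brändén and T. Liggett (2009). Negative dependence and the geometry of polynomials. *Journal of the AMS* 22.
- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- A.-S. Boudou, P. Caputo, P. Dai Pra and G. Posta (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. *Journal of Functional Analysis* 232.
- C. Chow and C. Liu (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory* 14.
- M. Cryan, H. Guo and G. Mousa (2021). Modified log-Sobolev inequalities for strongly log-concave distributions. *Annals of Probability* 49. arXiv:1903.06081.
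- P. Dagum and M. Luby (1993). Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence* 60.
- I. Dinur (2007). The PCP theorem by gap amplification. *Journal of the ACM* 54.
- T. Hayes (2006). A simple condition implying rapid mixing of single-site dynamics on spin systems. *FOCS*.
- F. Jaeger, D. Vertigan and D. Welsh (1990). On the computational complexity of the Jones and Tutte polynomials. *Mathematical Proceedings of the Cambridge Philosophical Society* 108.
- M. Jerrum and A. Sinclair (1993). Polynomial-time approximation algorithms for the Ising model. *SIAM Journal on Computing* 22.
- M. Jerrum, L. Valiant and V. Vazirani (1986). Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science* 43.
- S. Kirshner (2007). Learning with tree-averaged densities and distributions. *NIPS*.
- M. Liśkiewicz, M. Ogihara and S. Toda (2003). The complexity of counting self-avoiding walks in subgraphs of two-dimensional grids and hypercubes. *Theoretical Computer Science* 304.
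- M. Meilă and T. Jaakkola (2006). Tractable Bayesian learning of tree belief networks. *Statistics and Computing* 16.
- M. Meilă and M. Jordan (2000). Learning with mixtures of trees. *Journal of Machine Learning Research* 1.
- J. W. Moon (1970). *Counting Labelled Trees*. Canadian Mathematical Congress.
- N. Ohsaka and T. Matsuoka (2021). Computational complexity of normalizing constants for the product of determinantal point processes. arXiv:2111.14148.
- C. Papadimitriou and M. Yannakakis (1991). Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences* 43.
- R. Pemantle and Y. Peres (2014). Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combinatorics, Probability and Computing* 23.
- N. R. Selvam, H. Zhang and G. Van den Broeck (2023). Mixtures of all trees. *AISTATS*. arXiv:2302.14202.
- S. Wang (2026). Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159.

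## A Complete Proofs

### Proof of Lemma 1

Suppose a vertex has exactly two edges, of weights $a$ and $b$, leading to $i$ and $j$. A spanning tree uses one or both of them. So $\tau$ equals $a+b$ times the tree sum of the graph in which this vertex is replaced by an edge $ij$ of weight $ab/(a+b)$. Weights of parallel edges add.

Apply this rule to a pair of new vertices between $i$ and $j$, one observed as $+1$ and the other as $-1$.

| Weights | Factor extracted | Total weight left on $ij$ |
|---|---|---|
| $w\kappa(y,\mathbf e)$ with $y_i=y_j$ | $(2+2\rho)(2-2\rho)=4\beta$ | $\frac{1+\rho}2+\frac{1-\rho}2=1$ |
| $w\kappa(y,\mathbf e)$ with $y_i\ne y_j$ | $4$ | $\frac\beta2+\frac\beta2=\beta$ |
| $w$ | $4$ | $1$ |

Each edge of $H$ carries $r$ such pairs. The factor $4^{rm}r^{N-1}$ cancels in (1), leaving

$$2^n\Pr(y,\mathbf e)=\beta^{r\operatorname{mono}(y)}\;\mathbb E\,\beta^{|\{ij\in T'\,:\,y_i\ne y_j\}|},$$

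where $T'$ is a uniform spanning tree of $H$. The expectation lies in $[\beta^m,1]$. ∎

### Proof of Lemma 2

Consistency of the tables means that $\sum_bP_v(b)\kappa_{uv}(a,b)=1$, and likewise in the other argument. Deleting an edge has the same effect as replacing its kernel by the constant $1$, which is also consistent.

Let $T_K$ be the smallest subtree of $T$ containing $K$. Repeatedly summing out unobserved leaves removes everything outside $T_K$. Hence $\delta_e(T)=0$ for $e\notin T_K$.

Mark the vertices of $K$ and the vertices of degree at least three in $T_K$. All leaves of $T_K$ lie in $K$, so at most $2k-2$ vertices are marked. They divide $T_K$ into fewer than $2k$ paths, which we call *segments*.

Summing out an unmarked vertex $v$ replaces its two kernels by $(\kappa*\kappa')(a,c)=\sum_b\kappa(a,b)P_v(b)\kappa'(b,c)$. This kernel is again consistent, and

$$\kappa*\kappa'-1=(\kappa-1)*(\kappa'-1).$$

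A segment $S$ of length $\ell$ therefore reduces to a kernel with $|\kappa_S-1|\le\rho^\ell$. If one of its edges is deleted, it reduces to the constant $1$. We obtain

$$W(T)=\prod_{v\in K}P_v(\mathbf e_v)\cdot\mathbb E\prod_S\kappa_S,$$

where the unobserved marked vertices are drawn independently from their distributions $P_v$. This proves the first claim.

If $e$ lies in a segment of length $\ell$, the same formula shows that $W(T)/W(T-e)\in[1-\rho^\ell,1+\rho^\ell]$. For $\rho\le1/2$ this gives

$$|\delta_e(T)|\le-\log(1-\rho^\ell)\le(2\log2)\rho^\ell\le\log2.$$

Since $(2\log 2)^2<2$, the segment contributes at most $2\ell\rho^{2\ell}\le2\rho^2$ to the sum of squares. There are fewer than $2k$ segments. ∎

### Proof of Lemma 3

Draw $T\sim\pi$, and obtain $F$ by deleting a uniformly random edge of $T$. The distribution $\pi$ is strongly Rayleigh (Borcea et al., 2009), hence strongly log-concave, and it is supported on sets of size $n-1$. For such distributions, Lemma 11 in the arXiv version of Cryan et al. (2021) states that every $g\ge0$ satisfies

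$$\operatorname{Ent}\bigl(\mathbb E[g(T)\mid F]\bigr)\le\Bigl(1-\frac1{n-1}\Bigr)\operatorname{Ent}_\pi(g).$$

By the chain rule for entropy, $\operatorname{Ent}_\pi(g)\le(n-1)\,\mathbb E\operatorname{Ent}(g\mid F)$.

For every constant $a>0$ we have $\operatorname{Ent}(g)\le\mathbb E[g\log(g/a)-g+a]$. Apply this conditionally on $F$, with $g=W^\lambda$ and $a=W(F)^\lambda$. When $F=T-e$, the integrand equals $W(T)^\lambda\phi(-\lambda\delta_e(T))$. Averaging over the deleted edge cancels the factor $n-1$. ∎

### Proof of Lemma 4

For functions, norms and inner products are those of $L^2(\mu)$. Define

$$\nabla_uf=f-\mathbb E[f\mid x_{-u}],\qquad s_u(f)=\sqrt{\operatorname{Var}(f\mid x_{-u})}.$$

Each $\nabla_u$ is an orthogonal projection, and $\|s_u(f)\|=\|\nabla_uf\|$. We abbreviate $s_u=s_u(f)$.

**Two sites.** Suppose $U=\{1,2\}$ and $A=A_{12}\le2/3$. We claim that

$$\langle\nabla_1f,\nabla_2f\rangle\ge-\frac A2\,\mathbb E[s_1s_2]-\frac{3A^2}{16}\,\mathbb E[s_1^2+s_2^2].\tag{4}$$

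The ratio $R=\mu(\cdot\mid x_2=b)/\mu(\cdot\mid x_2=b')$ has mean one under $\mu(\cdot\mid x_2=b')$. Its values lie in $[r,r\exp(A)]$ for some $r\in[\exp(-A),1]$. This has two consequences, each of which also holds with the sites exchanged.

First, $\mu(x_1\mid x_2)\ge\exp(-A)\mu(x_1)$. So every mean-zero function $f_1(x_1)$ satisfies

$$s_1(f_1)\ge\exp(-A/2)\|f_1\|\quad\text{pointwise}.\tag{5}$$

Second, the two conditional laws are within $A/4$ in total variation. This is clear for $A=0$, and otherwise convexity gives

$$\mathbb E(R-1)_+\le\frac{(1-r)(r\exp(A)-1)}{r(\exp(A)-1)}\le\tanh(A/4)\le A/4.$$

Thus conditional expectation from either site to the other multiplies the oscillation of a function by at most $A/4$. These two operators are adjoint, and their composition has eigenvalues at most $(A/4)^2$ on mean-zero functions. Hence

$$\|\mathbb E[f_1\mid x_2]\|\le\tfrac A4\|f_1\|.\tag{6}$$

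By orthogonal projection, write $f=\mathbb Ef+f_1(x_1)+f_2(x_2)+h$. Here $f_1,f_2$ have mean zero, and $h$ is orthogonal to every function of a single site. Then $\nabla_if=\nabla_if_i+h$. Since $\nabla_2f_2$ is orthogonal to $f_1$, inequality (6) gives

$$\langle\nabla_1f,\nabla_2f\rangle=\|h\|^2-\bigl\langle\mathbb E[f_1\mid x_2],\nabla_2f_2\bigr\rangle\ge\|h\|^2-\tfrac A4\|f_1\|\|f_2\|.$$

By (5) and the triangle inequality, $\exp(-A/2)\|f_i\|\le s_i+s_i(h)$ pointwise. Multiply these inequalities for $i=1,2$ and take expectations. Using $\|s_i(h)\|=\|h\|$ and $\exp(A)<2$, we get

$$\tfrac12\|f_1\|\|f_2\|\le\mathbb E[s_1s_2]+\|h\|\bigl(\|s_1\|+\|s_2\|\bigr)+\|h\|^2.$$

Since $1-A/2\ge2/3$, it follows that

$$\langle\nabla_1f,\nabla_2f\rangle\ge-\tfrac A2\mathbb E[s_1s_2]+\tfrac23\|h\|^2-\tfrac A2\|h\|\bigl(\|s_1\|+\|s_2\|\bigr).$$

The last two terms sum to at least $-\frac{3A^2}{32}(\|s_1\|+\|s_2\|)^2$, which proves (4).

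**Many sites.** For each ordered pair $u\ne v$, apply (4) conditionally on all other sites and take expectations. Write $s=(s_u)_{u\in U}$. Since $\sum_vA_{uv}(x)^2\le\|A(x)\|^2\le4/9$,

$$\sum_{u\ne v}\langle\nabla_uf,\nabla_vf\rangle\ge-\frac12\mathbb E\bigl[s^\top A(x)s\bigr]-\frac38\mathbb E\sum_us_u^2\sum_vA_{uv}(x)^2\ge-\Bigl(\frac13+\frac16\Bigr)\sum_u\|\nabla_uf\|^2.$$

For $\mathcal L=\sum_u\nabla_u$, this says that $\|\mathcal Lf\|^2\ge\frac12\langle f,\mathcal Lf\rangle$. Every nonzero eigenvalue of $\mathcal L$ is therefore at least $1/2$. Its kernel consists of the constants because $\mu$ is positive. The Gibbs kernel is $I-\mathcal L/|U|$, so the lemma follows. ∎

### Proof of Lemma 5

Fix a complete assignment $x$ extending $\mathbf e$. Put $z=w\kappa(x)$ and $Y=Y(z)$. For $u,v\in U$ define

$$\Gamma_{uv}=\sum_{e\ni u}\sum_{e'\ni v}Y_{ee'}^2.$$

We first show that, for $u\ne v$,

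$$A_{uv}(x)\le2\eta\,p_{uv}+\frac{4\eta^2}{1-2\eta}\Gamma_{uv}.\tag{7}$$

The univariate factors cancel in the definition of $A_{uv}$. What remains is an alternating sum of four terms of the form $\log\tau(w\kappa(x^{ab}))$.

**The edge $uv$.** If all entries of $\xi$ lie in $[1-\rho,1+\rho]$, then $L(w\xi)\succeq(1-\rho)L(w)$. Hence

$$0\le\frac{\partial}{\partial\xi_e}\log\tau(w\xi)=w_e\chi_e^\top L(w\xi)^{-1}\chi_e\le\frac{p_e}{1-\rho}.\tag{8}$$

In all four terms, reset the kernel on $uv$ to $\kappa_0=\kappa_{uv}(x_u,x_v)$. By (8), the original alternating sum exceeds the new one by at most

$$\frac{p_{uv}}{1-\rho}\bigl(2(1+\rho-\kappa_0)+2(\kappa_0-1+\rho)\bigr)=2\eta\,p_{uv}.$$

**The other edges.** Let $S$ and $S'$ be the sets of edges at $u$ and at $v$, excluding $uv$. They are disjoint. Setting $x_u=a$ multiplies the weights on $S$ by the diagonal entries of $I+\Lambda_a$, where $\Lambda_a$ is diagonal and $\|\Lambda_a\|\le\eta$. Define $\Lambda'_b$ on $S'$ in the same way. By (2) and a Schur complement, the term for $(a,b)$ is now

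$$\log\tau(z)+\log\det(I+\Lambda_aY_{SS})+\log\det(I+\Lambda'_bY_{S'S'})+\log\det(I-R_{ab}),$$

where

$$R_{ab}=(I+\Lambda_aY_{SS})^{-1}\Lambda_a\,Y_{SS'}\,(I+\Lambda'_bY_{S'S'})^{-1}\Lambda'_b\,Y_{S'S}.$$

The first three summands cancel in the alternating sum.

Put $\zeta=\eta/(1-\eta)<1$. Every block of the projection $Y$ has norm at most one. So $R_{ab}$ has operator norm at most $\zeta^2$ and trace norm at most $\zeta^2\|Y_{SS'}\|_F^2\le\zeta^2\Gamma_{uv}$. Therefore

$$|\log\det(I-R_{ab})|\le\sum_{j\ge1}\frac{|\operatorname{tr}R_{ab}^j|}j\le\frac{\zeta^2}{1-\zeta^2}\Gamma_{uv}=\frac{\eta^2}{1-2\eta}\Gamma_{uv}.$$

There are four such terms, which proves (7).

**The two norms.** Root every spanning tree at a fixed vertex. For $u,v\in U$, let $J_{uv}$ be the probability under $\pi$ that $v$ is the parent of $u$. The row sums of $J$ are at most $1$ and its column sums are at most $D$, so $\|J\|\le\sqrt D$. The matrix $(p_{uv})_{u,v\in U}$ with zero diagonal equals $J+J^\top$ and has norm at most $2\sqrt D$. Hayes (2006) uses orientations in a similar way for fixed graphs.

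Next, (8) gives $Y_{ee}\le\frac{1+\rho}{1-\rho}p_e=(1+\eta)p_e$. Since $Y^2=Y$ and each edge has two endpoints,

$$\sum_{v\in U}\Gamma_{uv}\le2\sum_{e\ni u}\sum_{e'}Y_{ee'}^2=2\sum_{e\ni u}Y_{ee}\le2(1+\eta)D.$$

The matrix $\Gamma$ is symmetric and nonnegative, so $\|\Gamma\|\le2(1+\eta)D$. The operator norm is monotone in the entries of a nonnegative matrix, so (7) yields the lemma. ∎
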